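# Tight Kernel Bounds for Distinct Vectors with Bounded Hamming Distance

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Distinct Vectors problem asks for at most $k$ dimensions that keep a given set of points pairwise distinct. We determine how far it can be compressed when any two points differ in at most $h$ dimensions, for fixed $h$. The known route through Hitting Set leaves $O(k^h)$ sets. Assuming $\mathrm{NP}\not\subseteq\mathrm{coNP/poly}$, we show that the optimal exponent of the kernel size in bits, with points stored sparsely, is $\lfloor h/2\rfloor$ for every fixed alphabet ($h\ge4$) and $2\lceil h/2\rceil-2$ for unbounded alphabets ($h\ge3$). Under the same assumption we find the exponent for alphabets of size about $k^\gamma$, for every rational $\gamma>0$. As a function of $\gamma$, it forms a staircase of linear slopes and plateaus. Without any assumption, we determine the maximum number of points in a minimal "no"-instance up to a factor depending only on $h$, for all $k>h\ge3$ and all alphabet sizes.

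## 1 Introduction

In combinatorial feature selection [5], one keeps a few dimensions of a data set and requires that some property of the data survives. Before searching for these dimensions, it is natural to shrink the data set. We study how much shrinking is possible for the following basic problem.

> **Distinct Vectors**
> **Input:** A set $S\subseteq\Sigma^d$ of points and an integer $k\ge1$.
> **Question:** Is there a set $K$ of at most $k$ dimensions that *distinguishes* $S$, meaning that any two points of $S$ differ somewhere in $K$?

The *diameter* of $S$ is the largest Hamming distance between two of its points. Froese, van Bevern, Niedermeier, and Sorge [11] proved that the binary problem is polynomial-time solvable for diameter at most three and NP-hard for diameter four. They also observed that an instance of diameter at most $h$ is a special instance of $h$-Hitting Set, which gives a problem kernel for the parameter $(h,k)$; see [12, Theorem 13]. They asked whether the special structure permits better kernels [11, Section 4].

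For general $h$-Hitting Set, $O(k^h)$ sets suffice [9], and the exponent $h$ is optimal unless $\mathrm{NP}\subseteq\mathrm{coNP/poly}$ [7]. We answer the question of Froese et al. with matching upper and lower bounds. The exponent is always smaller than $h$, and the saving depends on the alphabet size.

*Parameterized complexity preliminaries.* A *compression* of size $g(k)$ is a polynomial-time algorithm that maps an instance with parameter $k$ to an equivalent instance of some fixed language with at most $g(k)$ bits. It is a *problem kernel* if the target is the original problem. Our kernels store each point as the list of its nonzero entries. Our lower bounds apply to all compressions and so do not depend on this convention.

We use the following consequence of a theorem of Bodlaender, Jansen, and Kratsch [2, Theorem 6 of the arXiv version], which builds on Dell and van Melkebeek [7]. Let $e>0$ be real. Suppose that a polynomial-time algorithm turns any $t$ instances of an NP-hard graph problem, each on $n$ vertices, into one instance of a parameterized problem. Suppose that the output has parameter at most $t^{1/e}n^{O(1)}$ and is a "yes"-instance exactly if some input is. We call this a *cross-composition of cost* $t^{1/e}$. Then the parameterized problem has no compression of size $O(k^{e-\varepsilon})$ for any $\varepsilon>0$, unless $\mathrm{NP}\subseteq\mathrm{coNP/poly}$.

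Throughout, $\Sigma=\{0,\dots,q-1\}$ with $q\ge2$, and $[n]:=\{1,\dots,n\}$. Hidden constants depend only on quantities declared to be fixed. In particular, they depend on $h$, but not on $q$ unless $q$ is fixed.

*Our contributions.* Define, with maxima over integers,

$$A_s(k,q):=\max_{0\le a\le s/2}k^aq^{s-a},\qquad B_h(k,q):=\max_{1\le j<h/2}k^j\cdot\min\{k^j,\,A_{h-2j}(k,q)\}.$$

For fixed $h\ge3$, we show that every instance of diameter at most $h$ can be reduced to $O(B_h(k,q))$ of its points without changing the set of solutions. For $k>h$, we construct instances in which $\Omega(B_h(k,q))$ points are indispensable (Theorem 1).

Next, unless $\mathrm{NP}\subseteq\mathrm{coNP/poly}$, no compression achieves a smaller exponent (Theorem 8). This holds for alphabets of size at most $\lceil k^\gamma\rceil+1$, for every fixed rational $\gamma\ge0$, except in the polynomial-time solvable case $(h,\gamma)=(3,0)$. Table 1 lists the first exponents. For $h=7$, enlarging the alphabet from $2$ to $\sqrt k$ symbols raises the exponent from 3 to 4. Enlarging it further to $k$ symbols has no effect. After that, the exponent rises again until it reaches 6.

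| $h$ | optimal exponent |
|---|---|
| 3 | $\min\{1+\gamma,2\}$, for $\gamma>0$ |
| 4 | $2$ |
| 5 | $\min\{2+\gamma,4\}$ |
| 6 | $\min\{3+\gamma,4\}$ |
| 7 | $\max\{\min\{3+2\gamma,4\},\ \min\{3+\gamma,6\}\}$ |

Table 1: Kernel exponents for diameter at most $h$ and at most $\lceil k^\gamma\rceil+1$ symbols, assuming $\mathrm{NP}\not\subseteq\mathrm{coNP/poly}$.

Finally, let the alphabet be fixed and let all pairwise distances lie in a fixed interval containing $p\ge2$ even integers. Under the same assumption, the optimal exponent is then exactly $p$ (Theorem 10).

## 2 The Number of Relevant Points

Distinct Vectors is NP-hard [16] and hard to approximate within a logarithmic factor [5]. Without a bound on the diameter, binary instances have a kernel of size double-exponential in $k$ [11]. Under the Exponential Time Hypothesis, Pilipczuk and Sorge [15] proved a double-exponential lower bound on the running time, and Chakraborty et al. [4] proved one for kernels that do not increase $k$. These results do not address fixed diameter, where we obtain the following.

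**Theorem 1.** *Fix $h\ge3$, and consider instances $(S,k)$ of diameter at most $h$ over $q$ symbols.*

*i) In polynomial time one can compute a subset $R\subseteq S$ of $O(B_h(k,q))$ points such that every set of at most $k$ dimensions that distinguishes $R$ also distinguishes $S$. This gives a problem kernel with $O(B_h(k,q))$ points and dimensions and $O(B_h(k,q)\log(k+1))$ bits. The kernel preserves $k$ and increases neither the diameter nor the alphabet.*

*ii) For all $q\ge2$ and $k>h$, there is a "no"-instance containing $\Omega(B_h(k,q))$ points such that removing any one of them gives a "yes"-instance.*

We prove (i) in Section 2.1 and (ii) in Section 2.2.

### 2.1 Bounded Diameter: A Smaller Kernel

Let $\operatorname{supp}(x)$ be the set of dimensions in which $x$ is nonzero, and let $\operatorname{diff}(x,y)$ be the set of dimensions in which $x$ and $y$ differ. After permuting the symbols within each dimension, we may assume that $\mathbf 0\in S$. Then all supports have size at most $h$.

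The largest sets of a given diameter in Hamming space are products of a cube and a ball [1, 14]. Our first lemma shows that an arbitrary set of small diameter satisfies an inequality typical of such products. The set $C$ plays the role of the cube's dimensions.

**Lemma 2.** *In polynomial time one can compute a set $C$ of $O(1)$ dimensions such that, with $w(x):=|\operatorname{supp}(x)\setminus C|$,*

$$|\operatorname{diff}(x,y)\cap C|+w(x)+w(y)\le h\tag{1}$$

*for all $x,y\in S$, including $x=y$.*

*Proof.* For an arbitrary $C$, let $\Phi(x,y)$ be the left-hand side of (1), and let $U(x,y):=(\operatorname{supp}(x)\cup\operatorname{supp}(y))\setminus C$. Call an ordered pair *bad* if $\Phi(x,y)>h$. Adding a dimension to $C$ never increases $\Phi$. If the supports of $x$ and $y$ are disjoint outside $C$, then $\Phi(x,y)$ is their Hamming distance, so the pair is not bad. In particular, $U(x,y)\ne\emptyset$ for every bad pair.

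Start with $C=\emptyset$ and proceed in rounds. In each round, greedily choose a maximal list of bad pairs whose sets $U(x,y)$ are pairwise disjoint, and add these sets to $C$. By maximality, $U(x,y)$ shrinks for every bad pair. Since $|U(x,y)|\le2h$ initially, no bad pair is left after $2h$ rounds.

It remains to bound the length of a list in terms of the set $C$ at the start of its round. Consider the listed pairs $(x_1,y_1),\dots,(x_m,y_m)$ that share one value of $w(y_\ell)$. For $\ell\ne\ell'$, the supports of $x_\ell$ and $y_{\ell'}$ are disjoint outside $C$. Hence $\Phi(x_\ell,y_{\ell'})\le h<\Phi(x_\ell,y_\ell)$. As $w(y_\ell)=w(y_{\ell'})$, there is a dimension in $C$ where $x_\ell$ differs from $y_\ell$ but agrees with $y_{\ell'}$. Therefore the sets

$$X_\ell:=\{(i,(x_\ell)_i)\mid i\in\operatorname{diff}(x_\ell,y_\ell)\cap C\},\qquad Y_\ell:=\{(i,(y_\ell)_i)\mid i\in C\}$$

satisfy $X_\ell\cap Y_{\ell'}=\emptyset$ if and only if $\ell=\ell'$.

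Bollobás's theorem [3] states that such a system with $|X_\ell|\le a$ and $|Y_\ell|\le b$ has at most $\binom{a+b}{a}$ pairs. Thus $m\le\binom{h+|C|}{h}$, and a round adds at most $2h(h+1)\binom{h+|C|}{h}$ dimensions. The final size of $C$ is therefore bounded in terms of $h$. □

Fix this set $C$. By (1), every point has $w(x)\le h/2$. Moreover, any two points with $w(x)=w(y)=\omega$ differ in at most $h-2\omega$ dimensions of $C$. Hence

$$\text{the points with }w(x)=\omega\text{ have at most }2^{|C|}q^{h-2\omega}\text{ different restrictions to }C.\tag{2}$$

We now give two ways of discarding points. The first is the standard sunflower reduction for Hitting Set [9].

**Lemma 3.** *Let $b\le h$, and let $\Pi$ be a set of pairs of distinct points with $|\operatorname{diff}(x,y)\setminus C|\le b$. In polynomial time one can select $O(k^b)$ of these pairs such that any set of at most $k$ dimensions that distinguishes each selected pair distinguishes each pair in $\Pi$.*

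*Proof.* Keep one pair for each set $\operatorname{diff}(x,y)$. Sort these sets into $O(1)$ groups by their size and their intersection with $C$. Suppose that a group has more than $b!(k+1)^b$ sets. The sunflower lemma [8, 9], applied outside $C$, finds in polynomial time $k+2$ of them whose pairwise intersections all equal one set $Y$. A set of at most $k$ dimensions that meets $k+1$ of them must meet $Y$, and so meets the last one too. We discard that one and repeat. □

The second way keeps track of symbols. A *marked point* is a pair $(x,P)$ with $x\in S$ and $P\subseteq\operatorname{supp}(x)$. Its *pattern* is obtained from $x$ by replacing the entries in $P$ by a new symbol $*$. For $T\subseteq[d]$, a family of marked points is *$(T,b,a)$-uniform* if all its patterns agree on $T$ and each has, outside $T$, exactly $b$ stars and exactly $a$ entries from $\Sigma\setminus\{0\}$.

**Lemma 4.** *Given a $(T,b,a)$-uniform family $\mathcal M$, one can compute in polynomial time a set $R_{\mathcal M}\subseteq S$ of at most $g(b,a):=2(4hk)^{a+b}q^a$ points with the following property. If $K$ distinguishes $R_{\mathcal M}$ and $|K|\le k$, then every $(x,P)\in\mathcal M$ with $P\cap K=\emptyset$ has $x\in R_{\mathcal M}$.*

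*Proof.* We use induction on $a+b$. If $a+b=0$, then all members have the same pattern. Hence they have the same set $P$, and their points differ only within $P$. If there is at most one member, keep its point. Otherwise keep two points, which forces $K$ to meet $P$.

Let $a+b\ge1$. Call the nonempty set $\operatorname{supp}(x)\setminus T$ the *petal* of $(x,P)$. Greedily choose a maximal subfamily with pairwise disjoint petals.

If it has at least $k+2$ members, keep the points of $k+2$ of them. These points are distinct, and $K$ misses the petals of two of them. So $K$ contains a dimension of $T$ in which these two points differ. As all patterns agree on $T$, this dimension holds a star in every pattern. Thus $K$ meets $P$ for every $(x,P)\in\mathcal M$.

Otherwise, the union $U$ of the chosen petals has size at most $h(k+1)\le2hk$ and meets every petal. For each member, pick a dimension $i\in U$ in its petal. Partition $\mathcal M$ according to $i$ and the pattern entry at $i$. At most $2hk$ classes have the entry $*$, and these are $(T\cup\{i\},b-1,a)$-uniform. The at most $2hkq$ other classes are $(T\cup\{i\},b,a-1)$-uniform. Let $R_{\mathcal M}$ be the union of the sets obtained by induction for the nonempty classes. It has the required property, and each of the two kinds of classes contributes at most $g(b,a)/2$ points.

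The recursion has depth at most $h$ and partitions the family at each step, so it takes polynomial time. □

We obtain the kernel by sorting the pairs of points into levels and applying the cheaper lemma to each level.

*Proof (Theorem 1(i)).* For distinct $x,y\in S$, let $P_{xy}:=\operatorname{supp}(x)\cap\operatorname{diff}(x,y)$. Then $\operatorname{diff}(x,y)=P_{xy}\cup P_{yx}$. Define the *level* of the pair as

$$j:=\max\{|P_{xy}\setminus C|,\ |P_{yx}\setminus C|\}\le h/2.$$

For each $j$, we find a set $R_j\subseteq S$ such that any $K$ with $|K|\le k$ that distinguishes $R_j$ distinguishes all pairs of level $j$. Lemma 3 gives such a set of size $O(k^{2j})$.

For a second choice of $R_j$, collect the marked points $(x,P_{xy})$ and $(y,P_{yx})$ of all pairs of level $j$. Consider one such pair, named so that $|P_{xy}\setminus C|=j$. Let $a$ be the number of dimensions outside $C$ in which $x$ and $y$ hold the same nonzero symbol. Then $w(x)=j+a$, so $a\le(h-2j)/2$. Outside $C$, both patterns have exactly $a$ entries from $\Sigma\setminus\{0\}$ and at most $j$ stars. Within $C$, every entry of either pattern is $0$, $*$, or the corresponding entry of $x$.

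By (2), the marked points with a given value of $a$ therefore show at most $6^{|C|}q^{h-2j-2a}$ patterns on $C$. Hence they split into $O(q^{h-2j-2a})$ families, each $(C,b,a)$-uniform for some $b\le j$. Apply Lemma 4 to all these families, and let $R_j$ be the union of the results. Its size is

$$O\Bigl(\sum_{0\le a\le(h-2j)/2}q^{h-2j-2a}\cdot k^{j+a}q^a\Bigr)=O\bigl(k^jA_{h-2j}(k,q)\bigr).$$

Suppose that $K$, with $|K|\le k$, distinguishes $R_j$ but not some pair $x,y$ of level $j$. Then $K$ misses both $P_{xy}$ and $P_{yx}$. Lemma 4 gives $x,y\in R_j$, a contradiction.

Take the smaller choice at each level, and set $R:=\{\mathbf 0\}\cup\bigcup_jR_j$. Level $0$ contributes $O(1)$ points, and the levels $1\le j<h/2$ contribute $O(B_h(k,q))$. If $h$ is even, level $h/2$ contributes $O(k^{h/2})$. This is covered by the term $j=h/2-1\ge1$ of $B_h$, because $A_2(k,q)\ge k$.

For the kernel, delete the dimensions in which all points of $R$ are zero. At most $h|R|$ dimensions remain. Within each, rename the nonzero symbols so that all are smaller than $\min\{q,|R|\}$. Since $|R|=O(k^h)$, each of the at most $h|R|$ nonzero entries takes $O(\log(k+1))$ bits. □

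### 2.2 Instances with Many Indispensable Points

Both of our lower-bound constructions use an intermediate problem on set systems. A set $D\subseteq V$ *respects* a family $\mathcal F$ of subsets of $V$ if the sets $P\setminus D$, for $P\in\mathcal F$, are pairwise distinct. We think of $D$ as the set of discarded dimensions.

The next lemma places many families in one instance by giving each a label. The sets use up $2j$ of the permitted distance $h$, and the labels use the rest.

**Lemma 5.** *Let $1\le j<h/2$, $s:=h-2j$, $0\le a\le s/2$, and $c:=s-2a$. Let $\mathcal F_1,\dots,\mathcal F_m$ be families of subsets of $V$ of size at most $j$. Let $q\ge2$, $M\ge1$, $r\ge0$, and $k$ be integers with*

$$m\le(q-1)^{s-a}M^a\qquad\text{and}\qquad k>|V|+c+aM.$$

*In time polynomial in $k$, $r$, $q$, and the size of the families, one can construct a set $S$ of diameter at most $h$ over $q$ symbols such that $(S,k)$ is a "yes"-instance if and only if some $D\subseteq V$ with $|D|\ge r$ respects all the families.*

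*Each $P\in\mathcal F_\ell$ has its own point $x_{\ell,P}\in S$, and deleting $P$ from $\mathcal F_\ell$ changes the construction only by deleting this point. If $c=0$, every point has at most $j+a$ nonzero entries.*

*Proof.* There are $k+r$ dimensions: the elements of $V$, $c$ *free* dimensions, $a$ *blocks* of $M$ dimensions each, and a set $Z$ of remaining dimensions. By the bound on $k$, we can fix some $z_0\in Z$. Write $\mathbf 1_P$ for the indicator vector of a set $P$ of dimensions.

A *label* is a vector that is nonzero in every free dimension and in exactly one dimension of each block, and zero elsewhere. There are $(q-1)^{s-a}M^a$ labels, and none is $\mathbf 0$ because $s\ge1$. Choose distinct labels $u_1,\dots,u_m$. The set $S$ consists of the points

$$x_{\ell,P}:=u_\ell+\mathbf 1_P\qquad(\ell\in[m],\ P\in\mathcal F_\ell)$$

and the following *auxiliary* points: $\mathbf 0$, the point $\mathbf 1_{\{z\}}$ for each $z\in Z$, and the point $\mathbf 1_{\{z_0,i\}}$ for each free or block dimension $i$.

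Every point has at most $j+a$ nonzero entries outside the free dimensions. For the last kind of auxiliary point, note that block dimensions exist only if $a\ge1$. Thus the diameter is at most $c+2(j+a)=h$.

For every dimension outside $V$, two auxiliary points differ only there. So a solution must be the complement of a set $D\subseteq V$, and it has size at most $k$ exactly if $|D|\ge r$. Every such complement distinguishes the auxiliary points from all other points. It also distinguishes points with different labels. Finally, it distinguishes $x_{\ell,P}$ from $x_{\ell,Q}$ exactly if $P\setminus D\ne Q\setminus D$. □

Two sets in a family may become equal after deleting $D$ even though neither is contained in $D$. We avoid this with a partite structure. Given disjoint sets $W_1,\dots,W_{2j}$, called *slots*, a *left transversal* consists of one element from each of $W_1,\dots,W_j$. A *right transversal* consists of one element from each of $W_{j+1},\dots,W_{2j}$.

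**Lemma 6.** *Let $\mathcal F$ consist of left and right transversals, and let $D$ contain at most one element of each slot. Then $D$ fails to respect $\mathcal F$ if and only if it contains both a left and a right member of $\mathcal F$.*

*Proof.* We have $P\setminus D=Q\setminus D$ exactly if $D$ contains the symmetric difference of $P$ and $Q$. For distinct transversals of the same side, this difference includes two elements of one slot. For transversals of opposite sides, it is $P\cup Q$. □

*Proof (Theorem 1(ii)).* Choose $j$ attaining the maximum in $B_h(k,q)$. Let $s:=h-2j$, and choose $a$ attaining the maximum in $A_s(k,q)$. Set

$$N:=\lfloor(k-1)/h\rfloor,\qquad m_0:=(q-1)^{s-a}N^a,\qquad L:=\min\{N^j,\ \max\{1,m_0-1\}\}.$$

Since $N\ge k/(2h)$ and $q-1\ge q/2$, we have $LN^j=\Omega(B_h(k,q))$.

Let $V$ be the union of $2j$ slots of size $N$, and let $r:=2j$. Fix a surjection $\varphi$ from the left transversals onto $[L]$. For $\ell\in[L]$, let $\mathcal F_\ell$ consist of all right transversals and all left transversals $Q$ with $\varphi(Q)=\ell$. If $L>1$, add one more family, consisting of all left transversals. There are at most $m_0$ families, and $|V|+(s-2a)+aN\le hN<k$. So Lemma 5 applies with $M:=N$ and yields an instance $(S,k)$.

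Suppose that $D$ respects all families and $|D|\ge2j$. For each side, some family contains all its transversals. Any two elements of one slot are therefore the symmetric difference of two members of a family, so $D$ cannot contain both. Hence $D=Q\cup P$ for a left transversal $Q$ and a right transversal $P$. But then $D$ does not respect $\mathcal F_{\varphi(Q)}$. Thus $(S,k)$ is a "no"-instance.

Now delete any right transversal $P$ from any $\mathcal F_\ell$ with $\ell\in[L]$, and choose $Q$ with $\varphi(Q)=\ell$. No family contains both $P$ and $Q$ any more. By Lemma 6, the set $Q\cup P$ respects all families. So removing any one of these $LN^j$ points $x_{\ell,P}$ gives a "yes"-instance. □

Call a "no"-instance $(S,k)$ *minimal* if $(S',k)$ is a "yes"-instance for every proper subset $S'$ of $S$. For such an instance, the set $R$ in Theorem 1(i) must equal $S$. On the other hand, a minimal "no"-instance inside the example above retains all $LN^j$ indispensable points. We obtain the following.

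**Corollary 7.** *Fix $h\ge3$. For all $q\ge2$ and $k>h$, the largest minimal "no"-instance of diameter at most $h$ over $q$ symbols has $\Theta(B_h(k,q))$ points.*

## 3 Lower Bounds for Arbitrary Compressions

Theorem 1(ii) limits algorithms that discard points. This section shows that re-encoding the data does not give a better exponent either. We arrange the inputs of a cross-composition in a table indexed by tuples, an idea used by Dell and Marx [6]. In our table, one axis is represented by labels. A solution cannot discard label dimensions, so it selects a label indirectly, through the surjection $\varphi$.

### 3.1 Growing Alphabets: A Staircase of Exponents

For $\gamma\ge0$, define

$$\rho_s:=\max_{0\le a\le s/2}\bigl(a+\gamma(s-a)\bigr)=\gamma\lceil s/2\rceil+\max\{1,\gamma\}\lfloor s/2\rfloor,$$

$$e(h,\gamma):=\max_{1\le j<h/2}\bigl(j+\min\{j,\rho_{h-2j}\}\bigr).$$

**Theorem 8.** *Fix $h\ge3$ and a rational $\gamma\ge0$ with $(h,\gamma)\ne(3,0)$. Distinct Vectors, restricted to diameter at most $h$ and at most $\lceil k^\gamma\rceil+1$ symbols,*

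*i) has a problem kernel with $O(k^{e(h,\gamma)}\log(k+1))$ bits, and*

*ii) has no compression of size $O(k^{e(h,\gamma)-\varepsilon})$ for any $\varepsilon>0$, unless $\mathrm{NP}\subseteq\mathrm{coNP/poly}$.*

*Proof.* Part (i) follows from Theorem 1(i), since $B_h(k,\lceil k^\gamma\rceil+1)=O(k^{e(h,\gamma)})$. For (ii), write $e:=e(h,\gamma)$. We give a cross-composition of cost $t^{1/e}$ from the NP-hard 3-Coloring problem [13].

If $\gamma>0$, let $j$ attain the maximum defining $e$. If $\gamma=0$, then $h\ge4$ and every term of that maximum is at most $\lfloor h/2\rfloor$. In this case take $j:=\lfloor h/2\rfloor-1$, which attains this value and has $\rho_{h-2j}=1$. Put

$$s:=h-2j,\qquad\rho:=\rho_s,\qquad\beta:=\min\{j,\rho\}.$$

In both cases, $\beta>0$ and $e=j+\beta$. Let $a$ attain the maximum defining $\rho_s$, and let $c:=s-2a$.

Suppose that we are given $t$ graphs on the vertex set $[n]$, where we may assume $n\ge2$. Set $N:=\max\{2,\lceil t^{1/e}\rceil\}$ and $L:=\lceil N^\beta\rceil$. Then $L\le N^j$ and $LN^j\ge t$. After repeating graphs if necessary, we index the inputs as $G_{\ell,\mu}$ with $\ell\in[L]$ and $\mu\in[N]^j$. Fix a surjection $\varphi\colon[N]^j\to[L]$.

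Let

$$V:=[2j]\times[n]\times[N]\times[3],\qquad r:=2jn.$$

The element $(\sigma,v,i,\chi)$ lies in *slot* $(\sigma,v)$ and has *index* $i$ and *color* $\chi$.

*Selection families.* A set $D$ respects the family of all singletons of a set $X\subseteq V$ exactly if $|D\cap X|\le1$. We introduce this family for each of the following sets $X$.

1. Each slot.
2. For each $\sigma\in[2j]$, each ordered pair of distinct vertices $u,v$, and each bit position of the indices: the elements of slot $(\sigma,u)$ whose index has a 0 in that position, together with the elements of slot $(\sigma,v)$ whose index has a 1 there.
3. For each vertex $v$, each ordered pair of distinct $\sigma,\sigma'\in[2j]$, and each color $\chi$: the elements of slot $(\sigma,v)$ with color $\chi$, together with the elements of slot $(\sigma',v)$ with any other color.

Let $|D|\ge r$. The first kind of family requires exactly one element per slot. Given this, the second requires that the index depends only on $\sigma$, and the third that the color depends only on $v$. Hence the sets of size at least $r$ that respect all selection families are precisely

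$$D(\lambda,\mu,f):=\{(\sigma,v,\lambda_\sigma,f(v)),\ (j+\sigma,v,\mu_\sigma,f(v))\mid\sigma\in[j],\ v\in[n]\},$$

where $\lambda,\mu\in[N]^j$ and $f\colon[n]\to[3]$.

*Test families.* For each $\ell\in[L]$, each pair of vertices $u<v$, and each color $\chi$, let $\mathcal F_{\ell,u,v,\chi}$ consist of the sets

$$\{(\sigma,u,\lambda_\sigma,\chi)\mid\sigma\in[j]\}\quad\text{for all }\lambda\text{ with }\varphi(\lambda)=\ell,$$

$$\{(j+\sigma,v,\mu_\sigma,\chi)\mid\sigma\in[j]\}\quad\text{for all }\mu\text{ with }\{u,v\}\in E(G_{\ell,\mu}).$$

These are left and right transversals of the slots $(1,u),\dots,(j,u),(j+1,v),\dots,(2j,v)$. By Lemma 6, the set $D(\lambda,\mu,f)$ fails to respect $\mathcal F_{\ell,u,v,\chi}$ exactly if

$$\ell=\varphi(\lambda),\qquad\{u,v\}\in E(G_{\ell,\mu}),\qquad f(u)=f(v)=\chi.$$

Thus $D(\lambda,\mu,f)$ respects all families exactly if $f$ properly colors $G_{\varphi(\lambda),\mu}$. As $\varphi$ is surjective, some set of size at least $r$ respects all families if and only if some input graph is 3-colorable.

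*Parameter and alphabet.* Since $\beta>0$, the number of families is

$$m=O\bigl(n^2(L+\log N)\bigr)=O(n^2N^\beta).$$

Set

$$M:=\lceil m^{1/\rho}\rceil,\qquad q:=\lceil M^\gamma\rceil+1,\qquad k:=|V|+c+(a+1)M.$$

Then $(q-1)^{s-a}M^a\ge M^\rho\ge m$. So Lemma 5 gives an instance $(S,k)$ of diameter at most $h$ that is a "yes"-instance exactly if some input graph is 3-colorable. As $M\le k$, it uses at most $\lceil k^\gamma\rceil+1$ symbols.

From $\beta\le\rho$ we get $M=O(n^{2/\rho}N)$. Together with $|V|=6jnN$, this gives $k\le t^{1/e}n^{O(1)}$. All exponents above are fixed rationals, so the construction takes polynomial time. □

The composition is deterministic. By a recent preprint of Fomin and Golovach [10, Theorem 4], a compression as in (ii) would therefore also imply $\mathrm{NP}=\mathrm{coNP}$.

For the two extremes, note that $e(h,0)=\lfloor h/2\rfloor$ and $e(h,h)=2\lceil h/2\rceil-2$. Moreover, $B_h(k,q)=O(k^{\lfloor h/2\rfloor})$ for fixed $q$, and $B_h(k,q)\le k^{2\lceil h/2\rceil-2}$ for all $q$.

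**Corollary 9.** *Fix $h$. Distinct Vectors with diameter at most $h$ has a problem kernel with $O(k^e\log(k+1))$ bits and, unless $\mathrm{NP}\subseteq\mathrm{coNP/poly}$, no compression of size $O(k^{e-\varepsilon})$ for any $\varepsilon>0$, where*

*i) $e=\lfloor h/2\rfloor$ for every fixed alphabet and $h\ge4$, and*

*ii) $e=2\lceil h/2\rceil-2$ for unbounded alphabets and $h\ge3$.*

Between these extremes, $e(h,\cdot)$ is continuous, nondecreasing, and piecewise linear. It has a plateau of height $2j$ for every integer $j$ with $h/3\le j<h/2$. To see this, let $\gamma_0:=j/(h-2j)\ge1$. The term of $j$ equals $2j$ for all $\gamma\ge\gamma_0$, and terms of smaller index are below $2j$. At $\gamma_0$, the term of $j+i$ with $i\ge1$ is at most $2j+i(1-2\gamma_0)<2j$. So the exponent equals $2j$ on an interval of positive length starting at $\gamma_0$.

### 3.2 Fixed Alphabets with a Minimum Distance

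Froese et al. [12] also considered a lower bound $\alpha$ on the pairwise distances. They proved that the binary problem is polynomial-time solvable if $h\le2\lceil\alpha/2\rceil+1$ and NP-complete otherwise. Their condition says that the interval $[\alpha,h]$ contains at most one even integer. In all the hard cases, the number of even integers turns out to be the kernel exponent.

**Theorem 10.** *Fix $q\ge2$ and integers $1\le\alpha\le h$ with $p:=\lfloor h/2\rfloor-\lceil\alpha/2\rceil+1\ge2$. Distinct Vectors over $q$ symbols, restricted to instances whose pairwise distances lie in $[\alpha,h]$,*

*i) has a problem kernel with $O(k^p)$ points and $O(k^p\log(k+1))$ bits, and*

*ii) has no compression of size $O(k^{p-\varepsilon})$ for any $\varepsilon>0$, unless $\mathrm{NP}\subseteq\mathrm{coNP/poly}$.*

*Proof.* (i) We show that every "yes"-instance has $O(k^p)$ points. Normalize $S$ so that $\mathbf 0\in S$, let $K$ be a solution, and take $C$ from Lemma 2. Split $S$ into at most $q^{|C|}=O(1)$ classes according to the restriction to $C$. Within a class, the sets

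$$E_x:=\{(i,(x)_i)\mid i\in(\operatorname{supp}(x)\cap K)\setminus C\}$$

are pairwise distinct subsets of a set of at most $kq$ elements. Only $O(k^{p-1})$ of them have fewer than $p$ elements.

If two of these sets shared $p$ elements, then their points would have distance at most

$$2(\lfloor h/2\rfloor-p)=2\lceil\alpha/2\rceil-2<\alpha,$$

because they agree on $C$ and each has at most $\lfloor h/2\rfloor$ nonzero entries outside $C$. So at most $\binom{kq}{p}$ of the sets have $p$ or more elements. This proves the bound.

If the input exceeds this bound, keep a subset that exceeds it by one point; both are "no"-instances. Then normalize and delete the all-zero dimensions as in Theorem 1(i).

(ii) Apply the composition of Theorem 8 with diameter bound $2p$ and $\gamma=0$. It has $j=p-1$, $a=1$, and $c=0$. By Lemma 5, its points are binary and have at most $p$ ones.

We use the padding idea of Froese et al. [12, Lemma 3 and Theorem 4]. For each point, add private dimensions, in which only this point has a one, until it has exactly $\lfloor h/2\rfloor$ ones. Two distinct points share at most $p-1$ ones. So their distance now lies between $2(\lfloor h/2\rfloor-p+1)=2\lceil\alpha/2\rceil$ and $2\lfloor h/2\rfloor$, and hence in $[\alpha,h]$.

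Every solution of the original instance remains a solution. Conversely, suppose that a solution of the padded instance uses a private dimension of a point $x$. After dropping this dimension, all other points are still pairwise distinguished, so $x$ coincides with at most one of them. One original dimension separates these two points. Repeating this exchange gives a solution of the original instance that is no larger. We thus have a cross-composition of cost $t^{1/p}$. □

## 4 Outlook

Several questions remain. The constants in Theorem 1(i) grow very quickly with $h$ because of Lemma 2, and a practical kernel would need a much smaller set $C$. Our lower bounds concern points and bits, so a kernel with far fewer dimensions is not excluded. We also leave open whether the logarithmic factor in the number of bits can be removed.

Finally, Theorem 8 lets the alphabet grow, whereas Theorem 10 prescribes a minimum distance. We do not know the optimal exponent when both are combined.
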